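# Lattice slopes determine the mutual information of every synchronous PAM-input CDMA system to within two bits per user

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replica formula of Takeda, Uda and Kabashima predicts the performance of a code division multiple access (CDMA) system from its eigenvalue spectrum, assuming a random eigenbasis. We give a characterization that needs no randomness. Consider any synchronous system with white Gaussian noise, known signatures and amplitudes, and uniform $M$-ary pulse amplitude modulation (PAM). Its mutual information differs from $\sum_k\min\{\ln M,\mu_k\}$ by less than two bits per user, where the $\mu_k$ are the slopes of a lattice built from the cross-correlation matrix. This holds at every size, load and noise level. The slopes also bound the optimal error rate.

We compute them for equal-power Walsh–Hadamard systems with quadratic gauge vectors, which include extended Gold and Kerdock sequences. At any fixed integer load, if the cross-correlations vanish in the large system limit, the replica prediction is correct to within two bits per user. The limiting optimal bit error rate tends to zero with the noise, even beyond the spinodal load. We do not prove that the replica formula is exact for these sequences.

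## 1. Introduction

Statistical mechanics has produced many precise predictions in information theory. They describe a typical member of a random ensemble, whereas a communication system usually runs with one fixed, often algebraic, design. It is therefore important to know which property of an individual design makes it behave like the ensemble.

CDMA poses this question clearly. Tanaka [1] analyzed independently drawn signature sequences. Takeda, Uda and Kabashima [2] extended the analysis to dependent sequences by retaining only the eigenvalue spectrum of the cross-correlation matrix and treating its eigenbasis as Haar distributed. They tested the result numerically on scrambled Walsh–Hadamard sequences, and left open how widely such a description applies.

The replica formula has since been proved for independent Gaussian entries [3,4], and for Haar eigenbases under a high-temperature condition [5]. Message passing is known to behave universally on large classes of structured matrices [6,7]. Such results cannot reach past the spinodal point, where message passing stalls. A recent survey lists the Bayes-optimal performance of structured designs as an open problem [8, Sec. 4.5.3].

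The classical tools for a fixed matrix also lose too much. The bound of Ozarow and Wyner [9] gives a constant gap for one user, but the multiuser lattice bounds based on successive minima lose order $\ln K$ per user when there are $K$ users [10]. Minimum-distance arguments apply to specially constructed overloaded codes [11]. They fail for the Gold and Kerdock systems considered below, whose minimum distance is zero.

The aim of this paper is to identify the quantity that replaces the eigenvalue spectrum for an arbitrary signature set. It is the list of slopes of a lattice, which is defined using determinants of integer sublattices. We prove three results.

1. For every system with uniform PAM inputs, the slopes give the mutual information to within two bits per user. Consequently, the spectral prediction has bounded error per user for all constellation sizes exactly when the slopes have bounded mean deviation.
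2. A sequence of systems can be demodulated reliably at low noise, for every fixed PAM size, exactly when almost all of its slopes diverge.
3. For equal-power Walsh–Hadamard systems with integer load and quadratic gauge vectors, all slopes coincide up to an explicit signal-to-noise ratio. That ratio diverges as the cross-correlations vanish. At load two we also find how the spectral prediction fails at higher ratios.

Our main tool is an entropy form of the reverse Minkowski theorem of Regev and Stephens-Davidowitz [12]. We follow their extremal argument, which uses an observation of Bobkov [13], and obtain an explicit constant from Klartag's method of exponential tilting [14]. Letwin, Reis and Rothvoss [15] recently gave another approach to such lattice bounds, and we claim no priority for the qualitative content of Lemma 1. Two noiseless results are close in spirit: the comparison of entropy with Mahler measure in [16], and the use of [12] to recover a Boolean function from its low Walsh coefficients in [17].

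## 2. Modeling

Let $S$ be a real $N\times K$ matrix whose columns are the signature sequences, and let $A$ be the diagonal matrix of amplitudes. Both are fixed and known to the receiver, which observes

$$
r=SAb+\sigma\eta,\qquad \eta\sim\mathcal N(0,\mathbf 1),\quad \sigma>0. \tag{1}
$$

The cross-correlation matrix is $R=AS^TSA$, and $\rho$ is its empirical eigenvalue distribution.

The symbols are $b_k=(x_k-\mathbb Ex_k)/\sqrt v$, where the $x_k$ are independent, identically distributed integers with variance $0<v<\infty$ and entropy $H_0$. For $M$-PAM, $x_k$ is uniform on $\{0,\dots,M-1\}$ and $v=(M^2-1)/12$. The case $M=2$ is the binary model of [2].

We write $I$ for the mutual information between $b$ and $r$, in nats. We write $P_s$ for the error probability of the optimal symbol-wise demodulator, averaged over users. The letter $C$ denotes absolute constants, and $y_+=\max\{y,0\}$.

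### The spectral prediction

Let $i(s)$ be the mutual information of a single $M$-PAM user at signal-to-noise ratio $s$. The prediction of [2] for $I/K$, extended to general inputs as in [18], can be written as

$$
i_{\rm RS}=\inf_{\gamma\ge1}\ \sup_{s\ge0}\left\{i(s)+\frac12\int\rho(d\lambda)\ln\frac{\lambda/\sigma^2+\gamma}{s+\gamma}\right\}. \tag{2}
$$

Its stationarity conditions are

$$
\mathrm{mmse}(s)=\frac1{s+\gamma}=\int\frac{\rho(d\lambda)}{\lambda/\sigma^2+\gamma}.
$$

For $M=2$ these are the saddle point equations of [2] at matched noise variance, with $s=\hat q$. We need only one property of (2). Put

$$
\bar\mu=\frac12\int\rho(d\lambda)\ln(1+\lambda/\sigma^2),\qquad i_{\rm sp}=\min\{\ln M,\bar\mu\}.
$$

The input entropy and the Gaussian capacity give $I/K\le i_{\rm sp}$. Moreover,

$$
i_{\rm sp}-0.9\le i_{\rm RS}\le i_{\rm sp}. \tag{3}
$$

For the upper bound, take $\gamma=1$ and $\gamma\to\infty$. For the lower bound, take $s=M^2-1$. The linear estimate of $x_k$ then has squared error at most $1/12$. Adding an independent uniform variable on $[-\frac12,\frac12]$, as in [9], gives $i(s)\ge\ln M-\frac12\ln(\pi e/3)$. Now use $s+\gamma\le2\max\{M^2,\gamma\}$ and $\frac12\ln(2\pi e/3)<0.9$.

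### The slopes

Define

$$
Q=\mathbf 1+R/\sigma^2,\qquad \Lambda=Q^{1/2}\mathbb Z^K.
$$

For a sublattice $\Gamma$, let $\det\Gamma$ be its covolume in its own span, with $\det\{0\}=1$. Plot the points $(\operatorname{rank}\Gamma,\ln\det\Gamma)$ for all $\Gamma\subseteq\Lambda$, and take their lower convex hull. Its slope on $[k-1,k]$ is denoted by $\mu_k$.

Since $Q\succeq\mathbf 1$ and integer lattices have determinant at least one,

$$
0\le\mu_1\le\dots\le\mu_K,\qquad \sum_k\mu_k=K\bar\mu .
$$

A lattice is *semistable* if all its slopes are equal. For a lattice of determinant one, this means that every sublattice has determinant at least one.

We use the canonical filtration of Stuhler and Grayson [19], which has the following properties.

- Each vertex of the hull is attained by exactly one sublattice.
- These sublattices form a chain $\{0\}=\Lambda_0\subset\dots\subset\Lambda_m=\Lambda$, and $\Lambda_i=\Lambda\cap\operatorname{span}\Lambda_i$.
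- Let $\pi_i$ be the orthogonal projection onto $\operatorname{span}\Lambda_i\cap\Lambda_{i-1}^\perp$. Then $\pi_i\Lambda_i$ is semistable, and its slope is that of the $i$th edge.

By uniqueness, every linear isometry of $\Lambda$ preserves each $\Lambda_i$. Our formula for the mutual information is

$$
\Phi(t)=\sum_{k=1}^K\min\{t,\mu_k\}
=\min_{\Gamma\subseteq\Lambda}\big\{\ln\det\Gamma+(K-\operatorname{rank}\Gamma)\,t\big\}. \tag{4}
$$

The minimum is attained at a member of the filtration.

## 3. Analysis

We first bound Gaussian sums over a semistable lattice, and then convert the bound into one on conditional entropy.

Let $g_\tau$ be the Gaussian measure $\mathcal N(0,\tau\mathbf 1)$. Four known facts are used. In each, $V\subset\mathbb R^n$ is an origin-symmetric convex body of volume one.

- **(F1)** $g_\tau(V+z)\le g_\tau(V)$ for every $z$ (Anderson [20]).
- **(F2)** For every symmetric matrix $T$, the function $s\mapsto g_\tau(e^{sT}V)$ is log-concave (Cordero-Erausquin, Fradelizi and Maurey [21]).
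- **(F3)** The polar body satisfies $\operatorname{vol}V^\circ\ge\pi^n/n!$ (Kuperberg [22]).
- **(F4)** There is $B\in SL_n(\mathbb R)$ such that, for all $0<\delta\le1/C$, the ball of radius $\delta\sqrt n$ is covered by at most $e^{C\delta n}$ translates of $BV$ (Pisier's regular $M$-position [23, Ch. 7]).

**Lemma 1.** *Let $\Gamma\subset\mathbb R^n$ be a semistable lattice of rank $n$ and determinant one. For all $z\in\mathbb R^n$ and $\tau,\varepsilon>0$,*

$$
\frac1n\ln\sum_{y\in\Gamma+z}e^{-|y|^2/2\tau}\le\varepsilon+\frac12\ln(2\pi\tau)+\frac1{2\pi e\varepsilon\tau}. \tag{5}
$$

*If $\tau$ is smaller than an absolute constant, the left side is also at most $C\tau^{1/3}$.*

*Proof.* Fix $\tau$, and let $\psi$ be either of the two claimed bounds. Call a symmetric convex body $V$ of volume one *balanced* if $\int_Vuu^T\,dg_\tau(u)$ is a multiple of the identity.

*Step 1: a balanced body satisfies $g_\tau(V)\ge e^{-n\psi}$.*

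If $T$ is symmetric and traceless, the function in (F2) has derivative zero at $s=0$, so it is maximal there. The polar decomposition then gives

$$
g_\tau(V)\ge g_\tau(BV)\qquad\text{for all }B\in SL_n(\mathbb R). \tag{6}
$$

For small $\tau$, apply (F4) with $\delta=\tau^{1/3}$. By Markov's inequality, the ball has Gaussian measure at least $1-\tau^{1/3}$. By (F1) and (6),

$$
g_\tau(V)\ge(1-\tau^{1/3})\,e^{-Cn\tau^{1/3}}.
$$

This proves the claim for the second choice of $\psi$.

For the first choice, take the Cartesian power $W=V^\ell$ in dimension $d=n\ell$. It is also balanced. Define $F(\xi)=\ln\int_We^{\xi\cdot u}du$, which is nonnegative by symmetry.

The map $\nabla F$ is injective and takes values in $W$, so $\int\det\nabla^2F\,d\xi\le1$. By (F3), the set $\varepsilon dW^\circ$ has volume at least $(\pi\varepsilon d)^d/d!$. It therefore contains a point $\xi$ with

$$
\zeta:=\big(\det\nabla^2F(\xi)\big)^{1/d}\le\frac{(d!)^{1/d}}{\pi\varepsilon d}.
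$$

Let $U$ have density $e^{\xi\cdot u-F(\xi)}$ on $W$. This density is at most $e^{\varepsilon d}$, so the differential entropy of $U$ is at least $-\varepsilon d$. Its covariance is $\nabla^2F(\xi)$. Choose $B\in SL_d(\mathbb R)$ so that $BU$ has covariance $\zeta\mathbf 1$.

Any probability law $p$ supported on a set $E$ satisfies $-\ln g_\tau(E)\le D(p\,\|\,g_\tau)$. Apply this to the law of $B(U-\mathbb EU)$, and then use (F1) and (6) for $W$. The result is

$$
-\ell\ln g_\tau(V)=-\ln g_\tau(W)\le d\left[\varepsilon+\frac12\ln(2\pi\tau)+\frac{\zeta}{2\tau}\right].
$$

Divide by $d$ and let $\ell\to\infty$. Since $(d!)^{1/d}/d\to1/e$, the claim follows.

*Step 2: the Voronoi cell $V(\Gamma)$ satisfies the same inequality.*

We use induction on $n$, following [12]. For $n=1$ the cell is balanced.

Semistable lattices of determinant one form a closed set and have no nonzero vector shorter than one. By Mahler's criterion, this set is compact. It suffices to treat a lattice $\Gamma$ that minimizes the continuous function $g_\tau(V(\Gamma))$ on it.

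Suppose that a sublattice $\Gamma'$ of intermediate rank has determinant one. Then $\Gamma'$ and the projection $\Gamma''$ of $\Gamma$ onto $\Gamma'^\perp$ are both semistable with determinant one. The product $V(\Gamma')\times V(\Gamma'')$ is a fundamental domain of $\Gamma$. The Voronoi cell has the largest Gaussian measure among fundamental domains, because it contains the shortest point of each coset. The induction hypothesis now gives the claim.

Otherwise, all sublattices of intermediate rank have determinant greater than one. Only finitely many have determinant at most two. Hence $B\Gamma$ is semistable for all $B\in SL_n(\mathbb R)$ near the identity, and the function

$$
g_\tau(V(B\Gamma))=(2\pi\tau)^{-n/2}\int_{V(\Gamma)}\max_{y\in\Gamma}e^{-|B(u+y)|^2/2\tau}\,du
$$

has a local minimum at $B=\mathbf 1$.

Near the identity, the integrand is Lipschitz in $B$, uniformly in $u$. For each interior point $u$, the maximum is attained at $y=0$ when $B$ is close enough to $\mathbf 1$. Differentiating under the integral gives $\int_{V(\Gamma)}u^TTu\,dg_\tau=0$ for all traceless $T$. Thus $V(\Gamma)$ is balanced, and Step 1 applies.

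*Step 3: the Gaussian sum.*

By symmetry of the cell, $g_\tau(V(\Gamma)+y)\ge e^{-|y|^2/2\tau}g_\tau(V(\Gamma))$. The left sides sum to one over $y\in\Gamma$, which proves the lemma for $z=0$. By Poisson summation, the sum over $\Gamma+z$ is largest at $z=0$. ∎

**Lemma 2.** *Let $Z$ be a random vector with $\mathbb EZZ^T\preceq w\mathbf 1$. Suppose that, given a random variable $Y$, it lies in a known coset of $\Lambda$. Then*

$$
H(Z\mid Y)\le\sum_{k=1}^K\varphi\!\left(\tfrac12\ln(2\pi ew)-\mu_k\right),
$$

*where*

$$
\varphi(y)=\min\left\{\inf_{\varepsilon>0}\Big[\varepsilon+\tfrac12\ln\big(e^{2y}+2/\varepsilon\big)\Big],\ Ce^{y/2}\right\}. \tag{7}
$$

*Proof.* Reveal $\pi_mZ,\pi_{m-1}Z,\dots,\pi_1Z$ in this order. Given $Y$ and the projections with index greater than $i$, the vector $Z$ lies in a known coset of $\Lambda_i$. Hence $\pi_iZ$ lies in a known coset of the semistable lattice $\pi_i\Lambda_i$.

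Let this lattice have rank $n$ and slope $\mu$, and rescale by $e^{-\mu}$. The rescaled vector has mean squared norm at most $nw'$, where $w'=we^{-2\mu}$. Compare its conditional law with the discrete Gaussian on the coset. Nonnegativity of relative entropy and Lemma 1 bound its conditional entropy by

$$
n\,[\,w'/(2\tau)+\psi\,].
$$

With (5) and $\tau=w'+1/(\pi e\varepsilon)$, the bracket equals $\varepsilon+\frac12\ln(2\pi ew'+2/\varepsilon)$. For small $w'$, the second bound of Lemma 1 with $\tau=w'^{3/4}$ gives $Cw'^{1/4}$. For the remaining $w'$, the first bound with $\varepsilon=1$ is already at most $Cw'^{1/4}$. The chain rule completes the proof. ∎

These estimates lead to the main result.

**Theorem 1.** *For every $N,K,S,A,\sigma$ and every $M\ge2$, the mutual information with $M$-PAM inputs satisfies*

$$
\Phi(\ln M)-\tfrac43K\ \le\ I\ \le\ \Phi(\ln M)+\tfrac15K. \tag{8}
$$

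*For general integer inputs, put $t=\frac12\ln(2\pi ev)$ and $\theta(v)=\ln\sum_{j\in\mathbb Z}e^{-2\pi^2vj^2}$. Then*

$$
\Phi(t)-K(t-H_0)-\sum_k\min\{1.3,\ Ce^{-|t-\mu_k|/2}\}\ \le\ I\ \le\ \Phi(t)+K\theta(v). \tag{9}
$$

Note that $4/3$ nats is less than two bits.

*Proof of the lower bounds.* Let $\hat x(r)$ be the best affine estimate of $x$. Its error covariance is $vQ^{-1}$. Thus $Z=Q^{1/2}(x-\hat x)$ satisfies $\mathbb EZZ^T=v\mathbf 1$ and, given $r$, lies in a known coset of $\Lambda$. Lemma 2 yields

$$
KH_0-I=H(x\mid r)\le\sum_k\varphi(t-\mu_k).
$$

The choice $\varepsilon=2/5$ gives $\varphi(y)\le y_++\frac25+\frac12\ln6<y_++1.3$. For $y\ge0$, the choice $\varepsilon=e^{-y}$ gives $\varphi(y)\le y+2e^{-y}$. For $y<0$ we have $\varphi(y)\le Ce^{y/2}$. This proves the lower bound in (9).

For PAM, $e^{2t}\le(\pi e/6)M^2$. Taking $\varepsilon=2/5$ again,

$$
\varphi(t-\mu_k)\le(\ln M-\mu_k)_++\tfrac25+\tfrac12\ln(5+\pi e/6)<(\ln M-\mu_k)_++\tfrac43 .
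$$

This proves the lower bound in (8).

*Proof of the upper bounds.* Let $\Gamma=Q^{1/2}(W\cap\mathbb Z^K)$ attain the minimum in (4), where $W$ is a rational subspace of dimension $j$. Put $h=\det(W\cap\mathbb Z^K)$, and let $P$ be the orthogonal projection onto $W^\perp$. Then

$$
I\le H(Px)+I(x;r\mid Px).
$$

Given $Px$, the receiver can subtract $SAPb$. The Gaussian maximum entropy bound for the remaining signal gives

$$
I(x;r\mid Px)\le\tfrac12\ln\det(Q|_W)=\ln\det\Gamma-\ln h,
$$

where $Q|_W$ is the quadratic form restricted to $W$.

The lattice $P\mathbb Z^K$ has determinant $1/h$, and its dual is $W^\perp\cap\mathbb Z^K$. For any of its cosets in $W^\perp$, Poisson summation gives

$$
\sum_y e^{-|y|^2/2v}\le(2\pi v)^{(K-j)/2}\,h\sum_{z\in W^\perp\cap\mathbb Z^K}e^{-2\pi^2v|z|^2}\le(2\pi v)^{(K-j)/2}\,h\,e^{K\theta(v)}.
$$

Since $\mathbb E|P(x-\mathbb Ex)|^2=(K-j)v$, comparison with the discrete Gaussian shows that

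$$
H(Px)\le(K-j)t+\ln h+K\theta(v).
$$

The terms $\ln h$ cancel, which proves the upper bound in (9).

For PAM, $t\le\ln M+\frac12\ln(\pi e/6)<\ln M+0.18$ and $\theta(v)\le\theta(1/4)<0.02$. The function $\Phi$ is nondecreasing and $K$-Lipschitz, so the upper bound in (8) follows. ∎

We draw three conclusions.

First, the theorem determines where the spectral description applies, at the accuracy of a constant per user. By (3) and (8),

$$
i_{\rm RS}-\frac IK=\frac1K\min\Big\{\sum_k(\ln M-\mu_k)_+,\ \sum_k(\mu_k-\ln M)_+\Big\}+O(1),
$$

with an absolute implied constant. The minimum is largest when $\ln M=\bar\mu$, and some integer $M\ge2$ comes within $\ln2$ of this value. Therefore

$$
\sup_{M\ge2}\Big|\,i_{\rm RS}-\frac IK\Big|=\frac1{2K}\sum_k|\mu_k-\bar\mu|+O(1). \tag{10}
$$

The eigenvalues fix the mean of the slopes. The spread of the slopes is the error of the spectral prediction.

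Second, the formula becomes sharp for shaped inputs. If $x_k$ has probabilities proportional to $e^{-x^2/2w}$ on $\mathbb Z$, Poisson summation gives $H_0\ge v/(2w)+\frac12\ln(2\pi w)\ge t$. Then (9) implies

$$
|I-\Phi(t)|\le C\sum_ke^{-|t-\mu_k|/2}+K\theta(v).
$$

The error per user thus vanishes when $v\to\infty$ and the slopes move away from $t$.

Third, (8) is informative mainly for large constellations. For binary inputs its lower bound is empty. That case is handled by the second term of (7), as we show next.

## 4. Error rate of the optimal demodulator

A small conditional entropy does not by itself imply a small error rate, since the posterior could be supported on a few distant words. We therefore apply Lemma 2 to the difference of two replicas.

**Theorem 2.** *For every system with $M$-PAM inputs,*

$$
P_s\le\frac{CM^{3/2}}K\sum_{k=1}^Ke^{-\mu_k/2}. \tag{11}
$$

*For any sequence of systems with $K\to\infty$, the following are equivalent.*

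*(a) For every fixed $M$, $\displaystyle\lim_{\sigma\to0}\limsup_{K\to\infty}P_s=0$.*

*(b) For every fixed $t$, $\displaystyle\lim_{\sigma\to0}\limsup_{K\to\infty}K^{-1}\#\{k:\mu_k\le t\}=0$.*

*Proof.* Given $r$, draw $x'$ from the posterior independently of $x$. Let $\Delta=x-x'$, and let $|\Delta|_0$ count its nonzero entries. Since $x'$ is a randomized estimate of $x$, we have $KP_s\le\mathbb E|\Delta|_0$.

When $\Delta_k\ne0$, knowledge of $\Delta$ leaves at most $M-1$ possible values for $x_k$. Hence

$$
H(\Delta)\ge H(x)-H(x\mid\Delta)\ge\mathbb E|\Delta|_0\,\ln\frac M{M-1}\ge\frac{KP_s}M.
$$

On the other hand,

$$
\mathbb E\Delta\Delta^T=2\,\mathbb E\operatorname{Cov}(x\mid r)\preceq2vQ^{-1}.
$$

Lemma 2, applied to $Q^{1/2}\Delta$ with $w=2v$, gives $H(\Delta)\le CM^{1/2}\sum_ke^{-\mu_k/2}$. This proves (11). As the slopes are nonnegative, (b) implies (a).

Suppose that (b) fails. Then there are $t$ and $\delta>0$ such that, for arbitrarily small $\sigma$ and infinitely many $K$, at least $\delta K$ slopes are at most $t$. Choose $M$ with $\delta(\ln M-t)\ge6/5$. For these systems, (8) gives $H(x\mid r)\ge K$. Fano's inequality gives $H(x\mid r)\le K(\ln2+P_s\ln M)$. Thus $P_s\ge(1-\ln2)/\ln M$, and (a) fails. ∎

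## 5. Example

The example of [2] consists of groups of Walsh–Hadamard sequences, each multiplied chip by chip by a random gauge vector. We replace the random gauge vectors by fixed quadratic ones.

Let $N=2^n$, and index the chips by $u\in\mathbb F_2^n$. Fix polynomials $q_1,\dots,q_L$ of degree at most two over $\mathbb F_2$, with $L\ge2$. Group $g$ uses the sequences

$$
s_{g,a}(u)=N^{-1/2}(-1)^{q_g(u)+a\cdot u},\qquad a\in\mathbb F_2^n. \tag{12}
$$

They are the columns of an orthogonal matrix $S_g$. All amplitudes equal one, so $K=LN$, and $R$ has $N$ eigenvalues equal to $L$ and the rest equal to zero.

Let $\nu$ be the least rank of the alternating bilinear form of $q_g+q_h$ over $g\ne h$, and assume $\nu\ge2$. The largest cross-correlation between distinct sequences is $2^{-\nu/2}$. Kerdock sets have $\nu=n$. For odd $n$, the forms $q_g(u)=\operatorname{Tr}(\omega_gu^3)$ with distinct $\omega_g\in\mathbb F_{2^n}$ have $\nu=n-1$, and give Gold sequences extended by one chip [24,25].

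Define

$$
c=\tfrac12\ln(1+L/\sigma^2),\qquad
\kappa_\nu=\frac{\ln2}{2^{\nu}}\sum_{j=0}^{\nu}\binom\nu j\Big(\frac\nu2-j\Big)_+ .
$$

Thus $\bar\mu=c/L$. By Jensen's inequality $\kappa_\nu$ is nondecreasing in $\nu$, and by the central limit theorem $\kappa_\nu\sim\ln2\,\sqrt{\nu/(8\pi)}$. This number measures the denominators needed to pass from one group to another.

**Lemma 3.** *Let $U=S_h^TS_g$ with $g\ne h$, and let $\alpha$ be a rational number with odd numerator in lowest terms. The image of $\alpha U\mathbb Z^N$ in $(\mathbb Q/\mathbb Z)^N$ has at least $e^{N\kappa_\nu}$ elements. Equality holds if $\alpha=\pm1$ and $q_g+q_h$ has rank $\nu$.*

*Proof.* The entries of $U$ are

$$
U_{a'a}=N^{-1}\sum_u(-1)^{q_g(u)+q_h(u)+(a+a')\cdot u}.
$$

Let $q_g+q_h$ have rank $p\ge\nu$. By Dickson's theorem [25, Ch. 15], a linear change of variables turns it into $u_1u_2+\dots+u_{p-1}u_p$ plus an affine function. Up to signed permutations of rows and columns, it follows that

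$$
U=\big(\tfrac12J-\mathbf 1_4\big)^{\otimes p/2}\otimes\mathbf 1_{2^{n-p}}, \tag{13}
$$

where $J$ is the $4\times4$ all-ones matrix.

The Smith normal form of $J-2\cdot\mathbf 1_4$ is $\operatorname{diag}(1,2,2,4)$. Hence $U=EDE'$ with $E,E'\in GL_N(\mathbb Z)$, where $D$ is diagonal and has the entry $2^{j-p/2}$ with multiplicity $2^{n-p}\binom pj$.

The size of the image is the product of the denominators of the diagonal entries of $\alpha D$. The denominator of $\alpha2^{j-p/2}$ is at least $2^{(p/2-j)_+}$, with equality for $\alpha=\pm1$. The product is therefore at least $e^{N\kappa_p}\ge e^{N\kappa_\nu}$. ∎

**Theorem 3.** *For the system (12), $\mu_1\ge\min\{c,\kappa_\nu\}/L$. If $c\le\kappa_\nu$, all slopes equal $c/L$, and for every $M\ge2$,*

$$
\Big|\frac IK-i_{\rm RS}\Big|\le\frac43,\qquad
P_s\le CM^{3/2}\Big(1+\frac L{\sigma^2}\Big)^{-1/(4L)}. \tag{14}
$$

*If $L=2$, then for every $\sigma$ and $M$,*

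$$
\Big|\frac IN-\min\{2\ln M,\ c,\ \ln M+\kappa_\nu\}\Big|\le3. \tag{15}
$$

*Proof.* We regard $\Lambda$ as $\mathbb Z^K$ with the quadratic form

$$
x^TQx=\sum_g|x_g|^2+\sigma^{-2}\Big|\sum_gS_gx_g\Big|^2,\qquad x=(x_1,\dots,x_L),\quad x_g\in\mathbb Z^N.
$$

*Step 1: symmetry restricts the filtration.*

Consider the operators $f(u)\mapsto(-1)^{w'\cdot u}f(u+w)$ on $\mathbb R^N$, for $w,w'\in\mathbb F_2^n$. Because $q_g(u+w)+q_g(u)$ is affine in $u$, each operator permutes the sequences of every group up to sign. This symmetry is classical [24].

Introduce the rational coordinates $f_g=\sqrt N\,S_gx_g$. Applying one such operator to all the $f_g$ is a signed permutation of $x$ that preserves $Q$. It therefore preserves the canonical filtration.

The $N^2$ operators are orthogonal for the trace inner product, so they span all rational $N\times N$ matrices. In the coordinates $f$, the rational span of each $\Lambda_i$ must consequently have the form $W_0\otimes\mathbb Q^N$ for a subspace $W_0\subseteq\mathbb Q^L$.

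*Step 2: determinants of these sublattices.*

Let $d=\dim W_0\ge1$, and let $\Gamma$ consist of all integer points $x$ whose coordinates $f$ lie in $W_0\otimes\mathbb Q^N$. Its rank is $dN$.

If $W_0$ is a coordinate subspace, then $\Gamma$ is the lattice of $d$ whole groups. Concavity of the logarithm gives

$$
\ln\det\Gamma=\frac N2\ln(1+d/\sigma^2)\ge\frac{dN}L\,c. \tag{16}
$$

Otherwise, write $W_0$ as a graph over a set $G$ of $d$ coordinates, so that $f_h=\sum_{g\in G}\alpha_{hg}f_g$ for $h\notin G$. Some $\alpha_{hg}$ is nonzero. Exchanging the roles of $g$ and $h$ replaces this coefficient by its reciprocal, so we may assume that its numerator is odd.

Projection onto the groups in $G$ is injective on $\Gamma$. Since $x_h$ is an integer vector, the image lies in the kernel of the homomorphism

$$
\mathbb Z^{dN}\to(\mathbb Q/\mathbb Z)^N,\qquad (x_g)_{g\in G}\mapsto\sum_{g\in G}\alpha_{hg}S_h^TS_gx_g .
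$$

By Lemma 3, this kernel has index at least $e^{N\kappa_\nu}$. Projection does not increase Euclidean volume, and $Q\succeq\mathbf 1$. Therefore

$$
\ln\det\Gamma\ge N\kappa_\nu\ge\frac{dN}L\,\kappa_\nu. \tag{17}
$$

*Step 3: the slopes.*

Applying (16) or (17) to $\Lambda_1$ gives $\mu_1\ge\min\{c,\kappa_\nu\}/L$. If $c\le\kappa_\nu$, the smallest slope is at least the mean $c/L$, so all slopes are equal.

In that case $\Phi(\ln M)=Ki_{\rm sp}$. By (3), (8) and $I/K\le i_{\rm sp}$, both $I/K$ and $i_{\rm RS}$ lie in $[i_{\rm sp}-4/3,\ i_{\rm sp}]$. Together with (11), this proves (14).

*Step 4: two groups.*

For $L=2$, evaluate the expression in (4), divided by $N$, at $t=\ln M$ on the candidates of Step 1.

- The subspaces $0$ and $\mathbb Q^2$ give $2\ln M$ and $c$.
- By (16), a coordinate line gives at least the average of these two values.
- By (17), any other line gives at least $\ln M+\kappa_\nu$.

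On the line $f_1=-f_2$, the form $Q$ is Euclidean. The corresponding lattice is the graph of the isometry $-S_2^TS_1$ over a sublattice of $\mathbb Z^N$, whose index is exactly $e^{N\kappa_\nu}$ by Lemma 3. This line gives $\ln M+\kappa_\nu+\frac12\ln2$.

Thus $\Phi(\ln M)/N$ exceeds the minimum in (15) by an amount between $0$ and $\frac12\ln2$. Equation (8) with $K=2N$ proves (15). ∎

For fixed $L$ and $\sigma$, the condition $c\le\kappa_\nu$ holds as soon as the cross-correlations are small enough. In particular, for binary inputs and any sequence of systems (12) with $\nu\to\infty$, the optimal bit error rate satisfies

$$
\limsup_{N\to\infty}P_b\le C\,(1+L/\sigma^2)^{-1/(4L)}. \tag{18}
$$

Removing users cannot increase the optimal error probability of those who remain. The same bound, with $C$ doubled, therefore covers every load between $L-1$ and $L$. For any fixed small target error rate, a signal-to-noise ratio $e^{O(L)}$ suffices. Fano's inequality and $I\le Nc$ show that exponential growth in $L$ is also necessary.

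This conclusion lies beyond both of the usual methods. For $L\ge3$, the saddle point equations have a solution with $s<1$ at every noise level, because $\mathrm{mmse}(1)>1/3$. State evolution thus predicts an error floor for message passing. The minimum distance is also zero. Indeed, $\frac12J-\mathbf 1_4$ maps $(1,1,0,0)$ to $(0,0,1,1)$, so by (13) two different binary words produce the same noiseless signal.

Equation (15) shows that some restriction on the signal-to-noise ratio in (14) is unavoidable. If $c\ge2\ln M$ and $\ln M>\kappa_\nu$, the spectral prediction is $\ln M+O(1)$ per user. The true value is $\frac12(\ln M+\kappa_\nu)+O(1)$. The crossover occurs at a constellation size of only $\exp(O(\sqrt{\ln N}))$, and the eigenvalues give no sign of it.

## 6. Summary

We have shown that the slopes of the lattice $(\mathbf 1+R/\sigma^2)^{1/2}\mathbb Z^K$ determine the mutual information of every synchronous Gaussian CDMA channel with uniform PAM inputs to within two bits per user. Their spread measures the error of the eigenvalue description, and their divergence characterizes reliable demodulation at low noise for all PAM sizes. For equal-power Walsh–Hadamard systems with quadratic gauge vectors and vanishing cross-correlations, this yields reliable optimal demodulation at every fixed load, with no randomness in the signatures.

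Several questions remain. We have not proved the exact replica value or the exact transition point for these sequences, and (18) decays much more slowly than the replica prediction. We give no efficient demodulator, and no efficient way to compute the slopes of a general system. We also do not know whether small cross-correlations alone force the slopes of a tight frame to be nearly equal.
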